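# Infinite Datasets with Finite Sum Structure: Optimization with a Tight Subpolynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Random perturbations of training data turn a finite sum into a finite sum of expectations. Known variance reduction methods then need of order $1/\epsilon$ iterations to reach accuracy $\epsilon$, against $\log(1/\epsilon)$ without perturbations. We show that this gap nearly disappears for linear models with $K$ outputs and standard losses, when the perturbation acts affinely through independent continuous variables. Our algorithm has the accelerated complexity of a finite sum, multiplied by a subpolynomial factor. For each fixed $K$, this factor grows as $\exp(O(\sqrt{K\log(1/\epsilon)}))$ when $\epsilon\to0$. Under the randomized exponential time hypothesis, the exponent is optimal up to an absolute constant. The main tool is a deterministic integration method. It also approximates the volume of a knapsack polytope in time almost linear in the dimension and subpolynomial in the inverse relative error.

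## 1 Introduction

Fitting a model to $n$ examples usually means minimizing an average of $n$ convex losses. Suppose each loss is $L$-smooth and the average is $\mu$-strongly convex, and let $\kappa=L/\mu$. Accelerated variance reduction then reaches accuracy $\epsilon$ with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradient evaluations [1]. Data augmentation replaces each example by a distribution, and the problem becomes

$$\min_{x\in\mathbb R^p,\ \|x\|\le D}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i(x)=\mathbb E_\rho[\tilde f_i(x,\rho)].\tag{1}$$

Bietti and Mairal [2] introduced S-MISO for such objectives. Its complexity contains a term $\sigma_p^2/(\mu\epsilon)$, where $\sigma_p^2$ is the gradient variance caused by the perturbation. A term of this order is unavoidable for methods that see only noisy gradients [3]. However, the user knows the loss and has chosen the law of $\rho$. The oracle lower bound therefore leaves a basic question open: *how much more does it cost to train on the infinite dataset than on the original one?*

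We study this question for linear models with $K$ outputs and affine perturbations:

$$\tilde f_i(x,\rho)=\phi_i(s_i(x,\rho))+\frac\mu2\|x\|^2,\qquad s_i(x,\rho)=\sum_{j=0}^q\rho_j\,(A_{ij}x+b_{ij})\in\mathbb R^K.\tag{2}$$

Here $\rho_0=1$, and $\rho_1,\dots,\rho_q$ are independent and have densities. Their number $q$ is unrestricted; there may be one for each feature. Let $\ell$ be the logarithm of the largest problem parameter, including $1/\epsilon$. For fixed $K$, we prove two results.

- Problem (1) can be solved for the price of $(n+\sqrt{n\kappa})\,2^{O(\sqrt{K\ell})}$ stochastic gradients. The second factor grows more slowly than any power of $1/\epsilon$ or of the dimension.
- Under the randomized exponential time hypothesis, the exponent $\sqrt{K\ell}$ cannot be improved. For $K=1$, this holds already for a squared hinge classifier with randomly rescaled features.

To our knowledge, no earlier method for this class is both polynomial in the dimension and subpolynomial in $1/\epsilon$.

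**Related work.** Zheng and Kwok [4] reduced the memory of S-MISO for linear models, and Kulunchakov and Mairal [5] accelerated the initial phase. Both keep a $1/\epsilon$ term. The expectation has a closed form for quadratic and exponential losses [6]. For logistic and hinge losses, it is commonly replaced by an approximation or an upper bound [6, 7, 8], which changes the minimizer.

The integrals in (1) include volumes of cubes cut by halfspaces, whose exact computation is #P-hard [9]. The known approximation schemes are polynomial in $1/\epsilon$ [10, 11, 12]. For Bernoulli variables, additive error $\epsilon$ was recently obtained in time $\tilde O(q+1/\epsilon)$ [13].

Several of our ingredients are borrowed. Smoothing a kink by integrating some variables first is known as preintegration [14]. Expansion in exponentials is a standard way to exploit independence [15]. The split into large and small coefficients resembles the critical index of [16]. We also use barycentric spanners [17], hyperbolic crosses [18], and integration by recursion over faces [19, 20]. Our contribution is to show that $O(\sqrt{K\ell})$ suitably chosen variables suffice for preintegration, whatever the coefficients and the dimension, and that the resulting cost is optimal. The optimization loop combines SVRG [21], inexact anchor gradients [22] and Catalyst acceleration [23].

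**Paper organization.** Section 2 gives the setting and the algorithm. Section 3 states the upper bounds and Section 4 the lower bound. Appendix A covers non-smooth losses and volume computation. The proofs are in Appendices B to D.

## 2 The Integrated SVRG Algorithm for Smooth Objectives

**Table 1.** Cost of reaching $\mathbb E[F(x)-F^*]\le\epsilon$, in stochastic gradient evaluations. The first two methods apply to general objectives, and $\tilde\sigma^2$ is a uniform bound on the perturbation variance. The last method uses the structure (2).

| Method | Complexity |
|---|---|
| S-MISO [2] | $O\big((n+\kappa)\log(1/\epsilon)+\sigma_p^2/(\mu\epsilon)\big)$ |
| Accelerated SVRG [5] | $O\big((n+\sqrt{n\kappa})\log(1/\epsilon)+\tilde\sigma^2/(\mu\epsilon)\big)$ |
| Integrated SVRG | $(n+\sqrt{n\kappa})\,2^{O(\sqrt{K\ell})}\,\ell^{O(K)}$ |

We work under three assumptions.

- (A1) **continuous perturbations:** $\rho_1,\dots,\rho_q$ are independent, with piecewise polynomial densities supported on $[-1,1]$. The number of pieces, the degrees and the total variations are $O(1)$.
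- (A2) **explicit losses:** each $\phi_i$ is a logistic loss, a softmax loss, or a convex piecewise polynomial function. In the last case, $\mathbb R^K$ is partitioned into $2^{O(K)}$ polyhedra with nonempty interior. Each is given by $O(K)$ strict or weak inequalities, and $\phi_i$ is a polynomial of degree $O(1)$ on it.
- (A3) **smoothness:** $\mu>0$, and every $\tilde f_i(\cdot,\rho)$ is $L$-smooth on $\mathbb R^p$.

The integer $\ell\ge\max(K,2)$ is chosen so that $2^\ell$ bounds $n,p,q,D,L,1/\mu,1/\epsilon$. It must also bound, in absolute value, the entries of $A_{ij},b_{ij}$ and the polynomial coefficients in (A2). Hidden constants depend only on those in (A1) and (A2), and never on $K$. For nonnegative losses, taking $D^2\ge2F(0)/\mu$ makes (1) equivalent to the unconstrained problem.

**Complexity results.** We count arithmetic operations, elementary functions and scalar random draws at unit cost; finite precision is discussed at the end of Appendix B. Let $\tau\ge p+qK$ bound the cost, for one example, of the maps
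$$x\mapsto(A_{ij}x+b_{ij})_j\qquad\text{and}\qquad(y_j)_j\mapsto\sum_jA_{ij}^\top y_j.$$
One application of each map gives a stochastic gradient, so $\tau$ is the unit in Table 1.

**Motivation from application cases.** Let $\xi_i$ be a feature vector. Model (2) covers any perturbed example of the form $\xi_i+\sum_j\rho_jt_{ij}$. Taking $t_{ij}=w\,\xi_{ij}e_j$ rescales each feature by an independent factor in $[1-w,1+w]$. Taking $t_{ij}=w\,e_j$ adds noise to each feature. Taking tangent vectors gives linearized image deformations [24]. Assumption (A2) includes the squared hinge, Huber and smoothed multiclass hinge losses.

**Description of integrated SVRG.** SVRG needs a full gradient only at its anchor points. In model (2),

$$\nabla f_i(u)=\mu u+\sum_{j=0}^qA_{ij}^\top\,\mathbb E\big[\rho_j\nabla\phi_i(s_i(u,\rho))\big].\tag{3}$$

Algorithm 1 computes these expectations deterministically and samples everywhere else.

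> **Algorithm 1: Integrated SVRG**
>
> **Input:** accuracy $\eta$ of the anchor gradients, number of epochs $E$.
>
> Set $\lambda=\max(\mu,L/n)$, $\theta=\frac12\sqrt{\mu/\lambda}$, $\gamma=1/(24(L+\lambda))$, $m=192(n+1)$ and $x_{-1}=x_0=0$.
>
> For $t=0,1,\dots$:
> 1. Set $y_t=x_t+(1-\theta)^2(x_t-x_{t-1})$ and $u=x_t$.
> 2. Repeat $E$ times:
>    - Compute $g$ with $\|g-\nabla F(u)\|\le\eta$, using (3) and Theorem 1. Set $w_0=u$.
>    - For $r=0,\dots,m-1$, draw $i$ uniformly and a fresh $\rho$, and form
>    $$v=\nabla\tilde f_i(w_r,\rho)-\nabla\tilde f_i(u,\rho)+g+\lambda(w_r-y_t).$$
>    Let $w_{r+1}$ be the projection of $w_r-\gamma v$ on the ball of radius $D$.
>    - Replace $u$ by the average of $w_0,\dots,w_{m-1}$.
> 3. Set $x_{t+1}=u$.

Here is an informal account of the integration for $K=1$. We integrate exactly over the $k$ variables with the largest coefficients, at cost $2^{O(k)}$. This gives the integrand $k$ more derivatives. The remaining variables can then be handled with $2^{O(\ell/k)}$ Fourier modes, each of which factorizes by independence. The two costs balance at $k\approx\sqrt\ell$.

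For general $K$, we integrate exactly over $k$ bases of $\mathbb R^K$, at cost $2^{O(kK)}$. The main work is to show that $2^{O(\ell/k)}\ell^{O(K)}$ modes still suffice, with no dependence on $q$.

**Memory requirements.** Besides the data, the algorithm stores $O(1)$ vectors of $\mathbb R^p$ and the workspace for one integration. It keeps no table indexed by the examples.

**Limitations and alternative approaches.** Our results concern asymptotic complexity. The constants in the exponent are large, and we report no experiments. At moderate accuracy, sampling methods are likely to be faster. Model (2) excludes perturbations that are followed by a nonlinear feature map. Assumption (A1) excludes discrete noise such as Dropout; Section 4 shows that the result fails for two-valued perturbations.

## 3 Convergence Analysis of Integrated SVRG

We begin with the integration method. A *cell function* is a map $z\mapsto Q(z)\,e^{c^\top z}\,\mathbf 1_C(z)$, where $Q$ is a polynomial and $C$ is a polyhedron given by strict or weak inequalities. Its degree is that of $Q$.

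**Theorem 1 (Integration in subpolynomial time).** *Let $\ell\ge\max(K,2)$ and $V\ge1$. Let $\rho_1,\dots,\rho_q$ be independent. Assume that each has a density supported on $[-1,1]$, of total variation at most $V$ on $\mathbb R$, which is a sum of $O(1)$ real cell functions of degree $O(1)$.*

*Let $\psi:\mathbb R^K\to[-1,1]$ be a sum of $\ell^{O(K)}$ cell functions, each with degree $\ell^{O(1)}$ and $O(K)$ inequalities. Given $a_0,\dots,a_q\in\mathbb R^K$, put $\rho_0=1$ and $S=\sum_{j=0}^q\rho_ja_j$. A deterministic algorithm computes all the numbers $\mathbb E[\rho_j\psi(S)]$, $0\le j\le q$, within $2^{-\ell}$, using*
$$q\;2^{O(\sqrt{K\ell})}\,(V\ell)^{O(K)}$$
*operations in total.*

The cost is linear in $q$ and does not depend on the size or conditioning of the $a_j$.

Next, let $x^*$ solve (1), and define
$$z_t=x_{t-1}+\frac{x_t-x_{t-1}}\theta,\qquad C_t=F(x_t)-F^*+\frac\mu8\|z_t-x^*\|^2.$$

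**Proposition 2 (Recursion on $C_t$).** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\mathbb E[C_{t+1}]\le(1-\theta)\,\mathbb E[C_t]+2^{O(\ell)}\big((2/7)^{E/2}+\eta\big).$$

Thus $O(\ell)$ correct bits in each anchor gradient are enough, which leads to the main upper bound.

**Theorem 3 (Complexity of training).** *Under (A1)–(A3), Algorithm 1 with suitable $E=\Theta(\ell)$ and $\eta=2^{-\Theta(\ell)}$ returns $x$ with $\mathbb E[F(x)-F^*]\le\epsilon$ after*
$$(n+\sqrt{n\kappa})\;\tau\;2^{O(\sqrt{K\ell})}\,\ell^{O(K)}$$
*operations.*

The factor $\ell^{O(K)}$ is absorbed by the preceding one whenever $K=O(\ell/\log^2\ell)$.

## 4 Lower Bounds

The randomized exponential time hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $O(2^{c_0v})$. By the sparsification lemma [25], it implies the same statement, with another constant, when $v$ counts variables plus clauses.

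In this section, inputs are rational and written in binary. We write $\mathcal I$ for the input length plus $\ell$. To *solve* (1) means to return a feasible $x$ with $\mathbb E[F(x)-F^*]\le\epsilon$. The smoothed multiclass hinge loss [26] is

$$\phi(s)=\max\Big\{y^\top s-\tfrac12\|y\|^2:\ y\ge0,\ \textstyle\sum_iy_i\le1\Big\}.\tag{4}$$

It is convex, 1-smooth and piecewise quadratic, with one piece for each face of the simplex.

**Theorem 4 (Optimality of the exponent).** *Assume rETH. There is an absolute constant $c>0$ for which the following statements hold.*

*(a) For every fixed $K\ge1$, no randomized algorithm solves (1)–(2) in time $\mathrm{poly}(\mathcal I)\,2^{c\sqrt{K\ell}}$. This holds for the loss (4), uniform $\rho_j$, $n=p=1$ and $\kappa=2$.*

*(b) No randomized algorithm solves (1) in time $\mathrm{poly}(\mathcal I)\,2^{c\sqrt\ell}$ for the squared hinge loss $\frac12(1-s)_+^2$ with features rescaled by independent uniform factors in $[\frac12,\frac32]$. This holds for $\|\xi_i\|\le4$ and $\mu=1/(2n)$.*

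*(c) If the $\rho_j$ are instead uniform on $\{-1,1\}$, no randomized algorithm solves (1)–(2) in time $\mathrm{poly}(\mathcal I)\,2^{c\ell}$, even for the loss (4) with $K=1$.*

Parts (a) and (b) match the exponent of Theorem 3, even when any polynomial dependence on the dimension is allowed. They concern the dependence on the accuracy. They do not show that the overhead must multiply $n+\sqrt{n\kappa}$.

## A Extension to Non-Smooth Losses and to Volume Computation

Theorem 1 does not require $\psi$ to be continuous. We can therefore treat the hinge and multiclass hinge losses directly, without strong convexity. In the next statement, $L$ and $1/\mu$ are omitted from the definition of $\ell$.

**Theorem 5 (Non-smooth objectives).** *Assume (A1), and (A2) with piecewise polynomial losses. For $0\le\mu\le2^\ell$, a deterministic algorithm finds a feasible $x$ with $F(x)-F^*\le\epsilon$ in $p^2(p^2+n\tau)\,2^{O(\sqrt{K\ell})}\ell^{O(K)}$ operations.*

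An exponential change of measure turns the additive error of Theorem 1 into a relative one. This improves on the polynomial dependence on $1/\epsilon$ in [10, 11, 12] for knapsack polytopes.

**Theorem 6 (Volume of knapsack polytopes).** *Fix $K$, on which the constants in this statement may depend. Let $A\in\mathbb Z_{\ge0}^{K\times q}$ and $t\in\mathbb Z_{>0}^K$ have entries at most $M$, where $M\ge2$. For $0<\epsilon\le1/2$, the volume of $\{b\in[0,1]^q:Ab\le t\}$ can be computed deterministically within a factor $1\pm\epsilon$ in*
$$q\;2^{O(\sqrt{\log(q/\epsilon)})}\,(\log M)^{O(1)}$$
*operations.*

## B Proofs for the Smooth Case (Section 3)

### B.1 Proof of Theorem 1 (Integration in subpolynomial time)

The symbol $\mathsf P$ denotes a quantity at most $(V\ell)^{O(1)}$, which may change between occurrences. Put
$$\langle t\rangle=\Big(1+\frac{t^2}{3V^2}\Big)^{1/2},\qquad \Pi_0(z)=\prod_{i=1}^K\langle z_i\rangle\quad(z\in\mathbb R^K).$$
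Then $\langle s+t\rangle\le\sqrt2\langle s\rangle\langle t\rangle$ and $\langle\|z\|\rangle\le\Pi_0(z)$. We need two lemmas.

**Lemma B.1 (Fourier decay).** *If $\rho\in[-1,1]$ has a density as in Theorem 1, then*
$$|\mathbb E\,e^{\mathrm it\rho}|\le\langle t\rangle^{-1},\qquad|\mathbb E\,\rho e^{\mathrm it\rho}|\le2\langle t\rangle^{-1}.$$

*Proof.* We have $\sin^{-2}u\ge u^{-2}+1/3$. For $|u|<\pi$, this follows from the Laurent series of $\sin^{-2}u$, whose coefficients are nonnegative. For $|u|\ge\pi$, the right side is less than 1. Hence a uniform law of half-width $w$ has characteristic function bounded in modulus by $g(1/w)$, where $g(y)=y/\sqrt{y^2+t^2/3}$.

Decompose the density $\varpi$ of $\rho$ into the intervals that form its superlevel sets. This writes it as a mixture of uniform laws. By the coarea formula, the mean of $1/w$ under the mixture is the total variation of $\varpi$. Since $g$ is concave and increasing, Jensen's inequality gives the bound $g(V)=\langle t\rangle^{-1}$.

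The function $u\varpi(u)$ has $L^1$ norm at most 1 and variation at most $V+1\le2V$. Its Fourier transform is therefore at most $\min(1,2V/|t|)\le2\langle t\rangle^{-1}$. ∎

The second lemma is a form of the face recursions of [19, 20].

**Lemma B.2 (Exact integration).** *Let a polytope in $\mathbb R^d$ be given by $m$ inequalities, and let $c\in\mathbb C^d$. Let $\mathcal Q$ be the space of polynomials with a prescribed degree bound in each variable. The integrals of $Q(z)e^{c^\top z}$, for all monomials $Q\in\mathcal Q$ and over all faces with their surface measures, can be computed in $2^{O(m)}(\dim\mathcal Q)^{O(1)}$ operations.*

*Proof.* There are at most $2^m$ faces. They and their incidences are found in $2^{O(m)}$ operations by enumerating sets of tight inequalities. We process them by increasing dimension. At a vertex, the integral is an evaluation.

Let $C$ be a face of positive dimension. If some vector $t$ tangent to $C$ has $c^\top t\ne0$, set $X(z)=t$. Otherwise, set $X(z)=z-z_0$ for a point $z_0\in C$. In the affine hull of $C$,
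$$\operatorname{div}\big(XQe^{c^\top z}\big)=(\mathcal LQ)\,e^{c^\top z},$$
where $\mathcal LQ=(c^\top t)Q+\partial_tQ$ in the first case, and $\mathcal LQ=(\dim C)Q+(z-z_0)^\top\nabla Q$ in the second.

In both cases, $\mathcal L$ maps $\mathcal Q$ to itself. It is triangular in the monomial basis with nonzero diagonal, so it is invertible. The normal component of $X$ is constant on each facet of $C$. The divergence theorem, applied to $\mathcal L^{-1}Q$, thus expresses the integral over $C$ through integrals already computed. ∎

We now prove the theorem. Set
$$k=24+\lceil\sqrt{\ell/K}\rceil,\qquad h=kK=O(\sqrt{K\ell}).$$

**Making the coefficients span.** Let $P$ be the orthogonal projection on the span of $a_1,\dots,a_q$. Replace $\psi$ by $\psi(a_0+P\,\cdot)$, and decide at once any inequality that has become constant. Append independent uniform variables whose coefficients form a basis of $\ker P$. The desired expectations are unchanged. We may therefore assume that $a_0=0$ and that the $a_j$ span $\mathbb R^K$.

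Choose a basis among the $a_j$. For each of its members $a$, append $k$ independent variables, uniform on $[-1,1]$, with coefficient $\zeta a$, where $\zeta=2^{-\ell}/(6Vh)$. Conditionally on the new variables, this shifts $K$ of the original ones by at most $k\zeta$ each. A shift by $\delta$ changes $\varpi(u)$ or $u\varpi(u)$ by at most $2V|\delta|$ in $L^1$. Each desired expectation thus changes by at most $2^{-\ell}/3$.

**Head and tail.** A *spanner* of a finite spanning family is a basis drawn from it in which every member has coordinates in $[-2,2]$. One can be found with $O(K^2\log(2K))$ linear optimizations over the family and $\mathrm{poly}(K)$ further operations [17].

Remove $k$ spanners $H_1,\dots,H_k$ in succession. A basis contains at most one of the $k+1$ parallel vectors that we arranged in each of $K$ independent directions. The remaining family therefore always spans. Call $H=\bigcup_lH_l$ the head, and call the remaining indices $T$ the tail. After a linear change of coordinates,

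$$\sum_{j\in T}a_ja_j^\top=I.\tag{5}$$

**Virtual vectors.** The tail may be much wider than the head, because it may contain many variables. In that case, its own Fourier decay must be used. A *virtual vector* with support $J\subset T$ is a vector $v=\sum_{j\in J}c_ja_j$ with $\sum_jc_j^2=1$. It has $\|v\|\le1$ by (5). By Cauchy–Schwarz, for every $\omega$,

$$\prod_{j\in J}\langle a_j^\top\omega\rangle^2\ge1+\frac{\sum_{j\in J}(a_j^\top\omega)^2}{3V^2}\ge\langle v^\top\omega\rangle^2.\tag{6}$$

**Lemma B.3 (Well-conditioned bases).** *In $q\mathsf P$ operations, one can construct bases $\mathcal V_1,\dots,\mathcal V_k$ of $\mathbb R^K$ with the following properties. Each member of $\mathcal V_l$ is a vector of $H_l$ or a virtual vector. The virtual vectors of all the bases have pairwise disjoint supports. For all $l$ and $\nu\in\mathbb R^K$,*
$$\|\nu\|\le\mathsf P\max_{v\in\mathcal V_l}|v^\top\nu|.\tag{7}$$

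*Proof.* Put $\alpha=1/(128kK^3)$ and $c=\alpha/(4K)$. We treat $l=1,\dots,k$ in turn, starting each group from $H_l$. Let $N$ be the sum of $vv^\top$ over the group. While some unit vector $\nu$ has $\nu^\top N\nu<c$, we add a virtual vector as described below. Such a $\nu$ can be found by symmetric elimination on $N-cI$.

We show by induction that every support $J$ satisfies $\sum_{j\in J}\|a_j\|^2\le8K\alpha$, and that each group receives fewer than $8K^2$ virtual vectors.

Call $(a_j^\top\nu)^2$ the mass of $j\in T$. The total mass is 1 by (5). By the spanner property, each mass is at most $4K\nu^\top N\nu<\alpha$. Earlier supports carry mass at most $8kK^2\cdot8K\alpha=1/2$. Indices with $\|a_j\|^2>4K(a_j^\top\nu)^2$ carry mass at most $1/4$, because $\sum_{j\in T}\|a_j\|^2=K$.

From the other indices, we can therefore collect a set $J$ of mass $M_J\in[\alpha,2\alpha]$. It satisfies $\sum_{j\in J}\|a_j\|^2\le8K\alpha$. Add to the group the vector
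$$v=M_J^{-1/2}\sum_{j\in J}(a_j^\top\nu)\,a_j,$$
for which $(v^\top\nu)^2=M_J\ge\alpha$ and $\|v\|^2\le8K\alpha$.

To count the additions, let $N'=cI+\sum vv^\top$, where the sum runs over the virtual vectors of the group. Before an addition, $\nu^\top N'\nu<2c$. The addition multiplies $\det N'$ by
$$1+v^\top N'^{-1}v\ge1+\frac{(v^\top\nu)^2}{\nu^\top N'\nu}\ge1+2K\ge3.$$
After $t$ additions, the inequality $\det N'\le(\operatorname{tr}N'/K)^K$ gives $3^t\le(1+32Kt)^K$. This is false for $t=8K^2$, which completes the induction.

The final group has at most $9K^2$ vectors and satisfies $N\succeq cI$. For any $\nu$, one of its members $w$ thus has $|w^\top\nu|\ge\sqrt c\,\|\nu\|/(3K)$. Let $\mathcal V_l$ be a spanner of the group. Then $|w^\top\nu|\le2K\max_{v\in\mathcal V_l}|v^\top\nu|$, which proves (7). ∎

**Fourier expansion in the tail.** Absorb the mean of the tail into $\psi$, and write
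$$S_H=\sum_{j\in H}\rho_ja_j,\qquad S_T=\sum_{j\in T}(\rho_j-\mathbb E\rho_j)a_j.$$
Fix the index $j$ of a desired expectation. Factor $\rho_j=w_Hw_T$, where $w_H=\rho_j$ if $j\in H$, $w_T=\rho_j$ if $j\in T$, and the remaining factors equal 1. Define $\Gamma(u)=\mathbb E[w_H\psi(S_H+u)]$. This function is bounded by 1, and it is continuous because $S_H$ has a density. Our target is $\mathbb E[w_T\Gamma(S_T)]$.

Let $r=2h+\ell$. Let $W_1$ be the indicator of $[-2r,2r]$, convolved $2h$ times with the uniform density on $[-1,1]$. Put $W(u)=\prod_iW_1(u_i)$. Then $0\le W\le1$, $W=1$ on $[-r,r]^K$, and $W$ is supported in $(-3r,3r)^K$. With the convention $\hat g(\nu)=\int g(s)e^{\mathrm i\nu^\top s}ds$, Lemma B.1 gives
$$|\hat W(\nu)|\le(4r)^K\Pi_0(\nu)^{-2h}.$$

Let $\Phi$ be the $6r$-periodic extension of $\Gamma W$. By (5) and Hoeffding's inequality, replacing $\Gamma$ by $\Phi$ changes the target by at most $4Ke^{-r^2/2}\le2^{-\ell}/3$. For $\omega$ in the lattice $\Omega=\frac\pi{3r}\mathbb Z^K$, put
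$$c_\omega=(6r)^{-K}\int\Gamma(u)W(u)e^{-\mathrm i\omega^\top u}du,\qquad\chi_\omega=\mathbb E\big[w_Te^{\mathrm i\omega^\top S_T}\big].$$
We show below that $\sum_\omega|c_\omega\chi_\omega|<\infty$. Since the Fejér means of $\Phi$ converge uniformly, it follows that

$$\mathbb E[w_T\Phi(S_T)]=\sum_{\omega\in\Omega}c_\omega\chi_\omega.\tag{8}$$

**Size of one term.** Let $g_\omega$ be the convolution of $W(u)e^{-\mathrm i\omega^\top u}$ with the law of $S_H$ weighted by $w_H$. Then $c_\omega=(6r)^{-K}\int\psi g_\omega$, so $|c_\omega|\le\|g_\omega\|_1$. Lemma B.1 gives $|\hat g_\omega|\le2(4r)^K\Theta$, where
$$\Theta(\nu)=\Pi_0(\nu-\omega)^{-2h}\prod_{j\in H}\langle a_j^\top\nu\rangle^{-1}.$$

Among the head vectors and the coordinate vectors, choose a basis of largest absolute determinant $Z$. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in that basis. Hence the support of $g_\omega$ has volume at most $(2h+6rK)^KZ$. Keeping only the $K$ factors of $\Theta$ that correspond to this basis gives
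$$\int\Theta^{3/2}\le Z^{-1}\Big(\int_{\mathbb R}\langle t\rangle^{-3/2}dt\Big)^K\le\mathsf P^K/Z.$$
Now apply Cauchy–Schwarz on the support of $g_\omega$, and then Plancherel's theorem. The determinant $Z$ cancels, leaving

$$|c_\omega|\le\mathsf P^K\sup_\nu\Theta(\nu)^{1/4}.\tag{9}$$

For the tail, Lemma B.1 and (6) give
$$|\chi_\omega|\le2\prod_v\langle v^\top\omega\rangle^{-1}\le2\Big(\prod_v\langle v^\top\omega\rangle^{-1}\Big)^{1/4}.$$
The product runs over the virtual members of $\mathcal V_1,\dots,\mathcal V_k$, of which there are at most $h$. Since $\|v\|\le1$, for every $\nu$ we have
$$\langle v^\top\omega\rangle^{-1}\le\sqrt2\,\langle v^\top\nu\rangle^{-1}\,\Pi_0(\nu-\omega).$$
Put $\Pi_l(\nu)=\prod_{v\in\mathcal V_l}\langle v^\top\nu\rangle$. It follows that
$$\Theta(\nu)\prod_v\langle v^\top\omega\rangle^{-1}\le2^{h/2}\,\Pi_0(\nu-\omega)^{-h}\prod_{l=1}^k\Pi_l(\nu)^{-1}.$$
Define the *height* of a frequency by
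$$\operatorname{ht}(\omega)=\min_{1\le l\le k}\ \min_{\nu\in\mathbb R^K}\ \Pi_l(\nu)\,\Pi_0(\nu-\omega)^K.$$
Using (9) and $h=kK$, we conclude that

$$|c_\omega\chi_\omega|\le\mathsf P^K\,2^h\operatorname{ht}(\omega)^{-k/4}.\tag{10}$$

**Listing the frequencies.** Let $R\ge1$, and suppose that $\operatorname{ht}(\omega)\le R$, with the minimum attained at $(l,\nu)$. Round the vector $(v^\top\nu)_{v\in\mathcal V_l}$ towards zero, obtaining $y\in\mathbb Z^K$. Then $\Pi_0(y)\le R$. The number of such $y$ is at most
$$R^2\sum_{y\in\mathbb Z^K}\Pi_0(y)^{-2}\le\mathsf P^KR^2,$$
and they can be listed coordinate by coordinate.

Let $\nu_y$ solve $v^\top\nu_y=y_v$ for $v\in\mathcal V_l$. By (7), $\|\nu-\nu_y\|\le\mathsf P$. Also $\|\nu-\omega\|_\infty\le\sqrt3\,VR^{1/K}$. Thus $\omega$ lies in a cube of side $\mathsf PR^{1/K}$ centered at $\nu_y$, and this cube contains at most $\mathsf P^KR$ points of $\Omega$. Ranging over $l$ and $y$ produces a set $\Omega_R$ of at most $\mathsf P^KR^3$ lattice points. It contains every lattice point of height at most $R$.

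Sum (10) over dyadic ranges of the height. Since $k\ge24$,
$$\sum_{\omega\notin\Omega_R}|c_\omega\chi_\omega|\le\mathsf P^K2^h\sum_{b\ge0}(2^bR)^{3-k/4}\le\mathsf P^K2^hR^{-k/8}.$$
This proves absolute convergence in (8). The right side is at most $2^{-\ell}/3$ for a suitable
$$R\le2^{O(\ell/k)}\mathsf P^K\le2^{O(\sqrt{K\ell})}\mathsf P^K.$$
The algorithm returns the real part of $\sum_{\omega\in\Omega_R}c_\omega\chi_\omega$. The three errors add up to at most $2^{-\ell}$.

**Cost.** Fix $\omega$. Each version of $\chi_\omega$ is a product of one-dimensional integrals, which have closed forms. Prefix and suffix products give all versions, for all $j$, in $q\mathsf P$ operations.

There are at most $h+1$ versions of $c_\omega$. Each is an integral over the head variables and $u$. Introduce $s=S_H+u$ as $K$ further coordinates, which changes the measure by a constant Jacobian. Expand the head densities, $\psi$ and $W$ into their pieces. This gives $2^{O(h)}\mathsf P^K$ integrals of the form in Lemma B.2, each with $O(h)$ inequalities. Pieces of dimension below $h+K$ are discarded.

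The degree is $O(1)$ in each head variable, and $\ell^{O(1)}$ in each of the $2K$ coordinates of $u$ and $s$. Hence $\dim\mathcal Q\le2^{O(h)}\mathsf P^K$. The total cost is $|\Omega_R|\,(q\mathsf P+2^{O(h)}\mathsf P^K)$, which is within the claimed bound. ∎

### B.2 Proof of Proposition 2 (Recursion on $C_t$)

**Recursion over epochs.** Fix $t$. Let $G=F+\frac\lambda2\|\cdot-y_t\|^2$, and let $\hat x$ minimize $G$ on the ball. Put $L'=L+\lambda\le(n+1)\lambda$ and
$$B(w)=G(w)-G(\hat x)-\nabla G(\hat x)^\top(w-\hat x)\ge\tfrac\lambda2\|w-\hat x\|^2.$$
The sampled functions $\tilde G=\tilde f_i(\cdot,\rho)+\frac\lambda2\|\cdot-y_t\|^2$ are convex and $L'$-smooth. Therefore $\mathbb E\|\nabla\tilde G(w)-\nabla\tilde G(\hat x)\|^2\le2L'B(w)$.

With $e=g-\nabla F(u)$, the direction used by the algorithm at $w$ satisfies
$$v-\nabla G(\hat x)=[\nabla\tilde G(w)-\nabla\tilde G(\hat x)]-[\nabla\tilde G(u)-\nabla\tilde G(\hat x)-\nabla G(u)+\nabla G(\hat x)]+e.$$
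The second bracket is centered. Hence $\mathbb Ev=\nabla G(w)+e$, and
$$\mathbb E\|v-\nabla G(\hat x)\|^2\le6L'B(w)+6L'B(u)+3\eta^2.$$
Strong convexity gives $(\nabla G(w)-\nabla G(\hat x))^\top(w-\hat x)\ge B(w)+\frac\lambda2\|w-\hat x\|^2$. The point $\hat x$ is the projection of $\hat x-\gamma\nabla G(\hat x)$, and projections are nonexpansive. Using also $2\eta a-\lambda a^2\le\eta^2/\lambda$, we obtain
$$\mathbb E\|w_{r+1}-\hat x\|^2\le\|w_r-\hat x\|^2-\tfrac74\gamma B(w_r)+\tfrac14\gamma B(u)+\tfrac98\gamma\eta^2/\lambda.$$
Sum over $r$, and use the convexity of $B$ and $2/(\lambda m\gamma)\le1/4$. The next anchor $u^+$ then satisfies
$$\mathbb E B(u^+)\le\tfrac27B(u)+\tfrac9{14}\eta^2/\lambda.$$
Initially $B(u)\le2L'D^2$. After $E$ epochs, therefore,

$$\mathbb E\|x_{t+1}-\hat x\|\le2^{O(\ell)}\big((2/7)^{E/2}+\eta\big).\tag{11}$$

**Recursion on $C_t$.** Let $a=(1-\theta)x_t+\theta x^*$ and $\hat z=x_t+(\hat x-x_t)/\theta$. Strong convexity of $G$ and of $F$ gives
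$$F(\hat x)+\tfrac\lambda2\|a-\hat x\|^2\le F(a)+\tfrac\lambda2\|a-y_t\|^2,$$
$$F(a)\le(1-\theta)F(x_t)+\theta F^*-\tfrac\mu2\theta(1-\theta)\|x_t-x^*\|^2.$$
We have $a-\hat x=\theta(x^*-\hat z)$ and $a-y_t=\theta[(1-\theta)(x^*-z_t)+\theta(x^*-x_t)]$. Use convexity of the squared norm and $\lambda\theta^2=\mu/4\le\mu(1-\theta)$. This yields
$$F(\hat x)-F^*+\tfrac\mu8\|\hat z-x^*\|^2\le(1-\theta)C_t.$$
The left side is the value that $C_{t+1}$ would take if $x_{t+1}=\hat x$. As a function of $x_{t+1}$, $C_{t+1}$ is $2^{O(\ell)}$-Lipschitz on the ball. The result follows from (11). ∎

### B.3 Proof of Theorem 3 (Complexity of training)

Both $C_0$ and $1/\theta$ are at most $2^{O(\ell)}$. By Proposition 2, suitable $E=\Theta(\ell)$ and $\eta=2^{-\Theta(\ell)}$ give $\mathbb E[C_t]\le\epsilon$ after $O(\ell/\theta)$ outer steps. The number of stochastic gradients and of evaluations of (3) is
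$$O(n\ell^2/\theta)=O\big((n+\sqrt{n\kappa})\ell^2\big).$$
It remains to check that Theorem 1, with precision $\ell'=O(\ell)$, applies to each coordinate of $\nabla\phi_i$.

For a piecewise polynomial loss, all values $s_i(u,\rho)$ lie in a box of side $2^{O(\ell)}$ centered at the origin. The gradient is bounded by $2^{O(\ell)}$ on this box. Multiply it by the indicator of the box and rescale.

For the softmax loss, partition $\mathbb R^K$ according to the index of the largest score and to each gap below that score, rounded down to a multiple of $1/4$. Treat gaps above $C\ell'$ as infinite, at an error of at most $Ke^{-C\ell'}$. This gives $\ell^{O(K)}$ cells with $O(K)$ inequalities each. Each softmax probability is analytic and bounded by $\sqrt2$ when the gaps have imaginary parts at most $\pi/4$ in absolute value. By Cauchy's estimate along complex lines, its Taylor polynomial of degree $d$ has error $O(3^{-d})$ on a cell. Degree $O(\ell)$ therefore suffices. The logistic loss is the case of two scores, one of which is zero.

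Each evaluation of (3) thus costs $O(\tau)+q\,2^{O(\sqrt{K\ell})}\ell^{O(K)}$ operations. ∎

**Remark (finite precision).** For fixed $K$ and rational input, exact real arithmetic is only a convenience. In (5), a rational change of coordinates with $I/4\preceq\sum_ja_ja_j^\top\preceq I$ suffices, and normalizing factors may be rounded. Only constants change. The choices of spanners, supports, faces and cases in Lemma B.2 then reduce to rational linear algebra. The face recursion has depth $O(h)$, and each level amplifies errors by at most $2^{\mathrm{poly}(\mathcal I)}$. Rounding errors in $v$ enter B.2 in the same way as $e$. Words of $\mathrm{poly}(\mathcal I)$ bits therefore suffice, so Theorems 3 and 4 can be compared in the same model.

## C Proof of Theorem 4 (Optimality of the exponent)

We first reduce 3-SAT to orthant probabilities, extending the idea of Dyer and Frieze [9] to $K$ constraints. We then recover these probabilities from minimizers.

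**Lemma C.1.** *Fix $K$. Every sufficiently large 3-CNF formula of size $\Theta(N)$ can be decided in time $\mathrm{poly}(N)$ from approximations, within $\eta=2^{-O(N^2/K)}$, of $N^{O(K)}$ probabilities $\mathbb P(Y\ge0)$.*

*Each $Y\in\mathbb R^K$ is an explicit affine function of $O(KN)$ independent uniform variables, with half-integer coefficients of size $2^{O(N/K)}$. Each coordinate of $Y$ has a density bounded by 1. The implied constants are absolute.*

*Proof.* Introduce a binary unknown for each literal. For each clause, introduce two binary slack unknowns and their complements. Require each complementary pair to sum to 1. Require the three literals and two slacks of each clause to sum to 3.

This system has $N$ unknowns and at most $N$ equations. It is solvable exactly when the formula is satisfiable, and every solution has $N/2$ ones. Each left side is at most 5. We can therefore split the equations into $K$ groups and encode each group in base 6, without carries. After multiplying by $r=N+2$, we obtain an equivalent system
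$$\sum_{j=1}^Nb_jw_j=t,\qquad b\in\{0,1\}^N,$$
where $w_j,t\in r\mathbb Z_{\ge0}^K$ have entries at most $r\,6^{\lceil N/K\rceil}$.

Let $Z_m$ be a sum of $m$ independent uniform variables on $[-\frac12,\frac12]$, and let $\beta_m$ be its density. The function $\varphi(s)=\prod_i\beta_r(s_i)$ is $C^N$. It vanishes on $r\mathbb Z^K\setminus\{0\}$, and $\varphi(0)\ge r^{-K}$. Put $X=\sum_jU_jw_j-t$, with the $U_j$ independent and uniform on $[0,1]$. The fundamental theorem of calculus in each $U_j$ gives

$$\mathbb E\big[(\partial_{w_1}\cdots\partial_{w_N}\varphi)(X)\big]=\sum_{b\in\{0,1\}^N}(-1)^{N-|b|}\varphi\Big(\sum_jb_jw_j-t\Big)=\pm\,\varphi(0)\cdot\#\{\text{solutions}\}.\tag{12}$$

Expand $\partial_{w_1}\cdots\partial_{w_N}=\sum_{|\alpha|=N}c_\alpha\partial^\alpha$. This takes time $N^{O(K)}$, and $\sum_\alpha|c_\alpha|=\prod_j\|w_j\|_1$. Write $\Delta g(s)=g(s+\frac12)-g(s-\frac12)$ and $G_m(s)=\mathbb P(s+Z_m\ge0)$. The identities $\beta_m'=\Delta\beta_{m-1}$ and $\beta_m=\Delta G_{m-1}$ give
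$$\partial^\alpha\varphi(s)=\prod_{i=1}^K\big(\Delta^{\alpha_i+1}G_{r-\alpha_i-1}\big)(s_i).$$

The left side of (12) is therefore a linear combination of $N^{O(K)}$ probabilities $\mathbb P(Y\ge0)$. Each coordinate $Y_i$ is the sum of $X_i$, a half-integer, and an independent copy of $Z_{r-\alpha_i-1}$. Since $r-\alpha_i-1\ge1$, its density is at most 1.

For large $N$, the absolute values of the coefficients sum to at most $2^{N+K}\prod_j\|w_j\|_1=2^{O(N^2/K)}$. A suitable $\eta=2^{-O(N^2/K)}$ thus determines (12) within $r^{-K}/3$, which decides the formula. ∎

**Proof of (a).** Given $Y$ from Lemma C.1, let $\Lambda=8K/\eta$ and $D=1$, and consider
$$F(x)=\mathbb E\,\phi(s)+\tfrac12x^2,\qquad s=xe_1+\Lambda\,(Y_1,\,Y_1-Y_2,\,\dots,\,Y_1-Y_K).$$
This is an instance of (2) with $n=p=1$, $\mu=1$ and $L=2$.

The gradient of (4) is the projection on the simplex. It has the form $\partial_i\phi(s)=(s_i-\lambda)_+$ for some $\lambda\ge0$. Thus $\partial_1\phi(s)=1$ if the numbers $s_1,s_1-s_2,\dots,s_1-s_K$ are all at least 1. It equals 0 if one of them is at most $-1$. In our instance, these numbers are $x+\Lambda Y_i$.

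For $|x|\le1$, we therefore have $\partial_1\phi(s)=\mathbf 1\{Y\ge0\}$ unless some $|Y_i|\le2/\Lambda$. That event has probability at most $4K/\Lambda$. The minimizer satisfies $x^*=-\mathbb E\,\partial_1\phi(s)\in[-1,0]$, and so
$$|x^*+\mathbb P(Y\ge0)|\le\eta/2.$$

Take $\epsilon=\eta^4$. By strong convexity and Markov's inequality, a solver returns $x^*$ within $\eta/2$, except with probability at most $8\eta^2$. For large $N$, all $N^{O(K)}$ calls succeed with probability at least $2/3$.

Each instance has $\ell=O(N^2/K)$, so $\sqrt{K\ell}=O(N)$ with an absolute constant. A solver with the stated running time would decide 3-SAT in time $\mathrm{poly}(N)\,2^{O(cN)}$. This contradicts rETH when $c$ is small.

**Proof of (b).** Apply Lemma C.1 with $K=1$. The expression
$$\frac{(y+\delta)_+^2-2y_+^2+(y-\delta)_+^2}{2\delta^2}$$
lies in $[0,1]$ and equals $\mathbf 1\{y\ge0\}$ for $|y|\ge\delta$. Take $\delta=\eta/4$, reflect variables where needed, and rescale. It then suffices to compute $\mathbb E[Y_+^2]$ within $2^{-O(N^2)}$, where
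$$Y=v-\sum_{j=1}^mw_jU_j,\qquad w_j\ge0,\qquad|v|+\sum_jw_j\le1,$$
and the $U_j$ are independent and uniform on $[0,1]$.

Index the features by $0,\dots,m$, and write the rescaling factors as $\sigma_j=\frac12+U_j$. For a small $\beta>0$, put
$$a_j=\beta w_j\quad(j\ge1),\qquad a_0=2(1-\beta v)-\beta\sum_jw_j,\qquad\bar u=\tfrac{24}{37}.$$
The dataset consists of $e_0/2,\dots,e_m/2$ and $\xi=a/\bar u$. Thus $n=m+2$ and $\|\xi\|\le4$. Take $\mu=1/(2n)$ and $D=n$. With $\phi(s)=\frac12(1-s)_+^2$, we have $nF(x)=\sum_jg(x_j)+G(x)$, where
$$g(u)=\mathbb E\,\phi(u\sigma_0/2)+\tfrac14u^2,\qquad G(x)=\mathbb E\,\phi\Big(\sum_j\xi_jx_j\sigma_j\Big).$$
Since $\mathbb E\sigma_0^2=13/12$, we have $g'(u)=\frac{37}{48}(u-\bar u)$ for $u\le4/3$.

At $\bar x=(\bar u,\dots,\bar u)$, the argument of the loss satisfies $1-\sum_j\xi_j\bar x_j\sigma_j=\beta Y-a_0U_0$. Integrating over $U_0$ gives, with absolute constants,
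$$\|\nabla G(\bar x)\|=O(\beta^2),\qquad\partial_0G(\bar x)=-\frac{\beta^2}{4\bar u}\,\mathbb E[Y_+^2]+O(\beta^3).$$
The function $nF$ is $\frac12$-strongly convex. Hence $\|x^*-\bar x\|=O(\beta^2)$, and the constraint is inactive.

At both $\bar x$ and $x^*$, the loss of the last example vanishes unless $U_0=O(\beta)$. It follows that $\|\nabla G(x^*)-\nabla G(\bar x)\|=O(\beta^3)$. The optimality condition in coordinate 0 now reads
$$\tfrac{37}{48}(x_0^*-\bar u)=\frac{\beta^2}{4\bar u}\,\mathbb E[Y_+^2]+O(\beta^3).$$
Knowing $x_0^*$ within $\beta^3$ thus determines $\mathbb E[Y_+^2]$ within $O(\beta)$. Take $\beta=2^{-CN^2}$ for a large constant $C$, and $\epsilon=\beta^8/n$. Then $\ell=O(N^2)$, and we conclude as in (a).

**Proof of (c).** Use the equation $\sum_jb_jw_j=t$ from the proof of Lemma C.1 with $K=1$. Let $b_j=(1+\rho_j)/2$ and $Y^\pm=\sum_jb_jw_j-t\pm\frac12$. Since $|Y^\pm|\ge\frac12$, the instance in (a) with $\Lambda=4$ has minimizer exactly $-\mathbb P(Y^\pm\ge0)$. The two minimizers differ by $2^{-N}$ times the number of solutions. Accuracy $\epsilon=2^{-O(N)}$ therefore decides the formula, and $\ell=O(N)$. ∎

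## D Proofs for the Extensions (Appendix A)

### D.1 Proof of Theorem 5 (Non-smooth objectives)

On each polyhedron of (A2), the gradient of the local polynomial is a subgradient of $\phi_i$. This includes boundary points, because the subdifferential has a closed graph. With this selection, (3) is a subgradient of $f_i$. As in B.3, Theorem 1 gives the value of $F$ and a subgradient within $\eta=2^{-O(\ell)}$, in $n\tau\,2^{O(\sqrt{K\ell})}\ell^{O(K)}$ operations.

Run the ellipsoid method [3] on the ball $\mathcal X$ of radius $D$. A cut at a feasible center $x$ removes only feasible points $z$ with $F(z)\ge F(x)-2D\eta$. Since $F$ is $2^{O(\ell)}$-Lipschitz on $\mathcal X$, it is at most $F^*+\epsilon/2$ on $x^*+2^{-C\ell}(\mathcal X-x^*)$, for a large constant $C$.

After $O(p^2\ell)$ iterations, the ellipsoid has smaller volume than this set, so one of its points has been removed. The feasible center with the least computed value then has error at most $\epsilon/2+2D\eta+2\eta\le\epsilon$. Each ellipsoid update costs $O(p^2)$ operations. ∎

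### D.2 Proof of Theorem 6 (Volume of knapsack polytopes)

For $\vartheta\in\mathbb R_{\ge0}^K$, define
$$Z(\vartheta)=\int_{[0,1]^q}e^{\vartheta^\top(t-Ab)}db,\qquad\psi_\vartheta(s)=e^{\vartheta^\top(s-t)}\mathbf 1\{s\le t\}\in[0,1].$$
Under $\mathbb P_\vartheta$, let the $b_j$ be independent with densities proportional to $e^{-\lambda_jb}$ on $[0,1]$, where $\lambda=A^\top\vartheta$. The volume equals $Z(\vartheta)\,\mathbb E_\vartheta\psi_\vartheta(Ab)$.

**Choice of $\vartheta$.** The function $\log Z$ is convex and $O(qM)$-Lipschitz, and it vanishes at 0. Restricting the integral to $[0,1/(2qM)]^q$ gives $\log Z(\vartheta)\ge\frac12\|\vartheta\|_1-q\log(2qM)$. Hence it has a minimizer $\vartheta^*\ge0$ with $\|\vartheta^*\|_1\le2q\log(2qM)$. The ellipsoid method in dimension $K$ finds $\vartheta\ge0$ with $Z(\vartheta)\le2Z(\vartheta^*)$ in $O(q\log(qM))$ operations.

**Lower bound on the expectation.** Let $m=\mathbb E_{\vartheta^*}[Ab]$. The optimality conditions give $m\le t$ and $\vartheta^{*\top}m=\vartheta^{*\top}t$. Also $\vartheta^{*\top}m=\sum_j\lambda_j^*\,\mathbb E_{\vartheta^*}b_j\le q$. We use three classical facts.

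- A log-concave real random variable is at most its mean with probability at least $1/e$ [27].
- Decreasing events are positively correlated under a product measure (Harris's inequality).
- A log-concave density in dimension $d$ is, at its mean, at least $e^{-d}$ times its supremum [28].

By Prékopa's theorem, $Ab$ has a log-concave density $\varpi$ on the range of $A$, and its coordinates are log-concave. Since $A\ge0$, the first two facts give probability at least $e^{-K}$ to the set $C=\{s:0\le s\le m\}$ under $\mathbb P_{\vartheta^*}$. The third gives
$$\varpi\big(m+(s-m)/q\big)\ge\min(\varpi(m),\varpi(s))\ge e^{-K}\varpi(s).$$
Thus $m+(C-m)/q$ has probability at least $e^{-2K}q^{-K}$. On this set, $\psi_{\vartheta^*}\ge1/e$. Since the volume does not depend on $\vartheta$, we obtain
$$\mathbb E_\vartheta\psi_\vartheta(Ab)\ge\tfrac12e^{-2K-1}q^{-K}.$$
An additive error $2^{1-\ell}$, with a suitable $\ell=O(\log(q/\epsilon))$, therefore gives relative error at most $\epsilon$.

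**Integration.** Condition each $b_j$ on $b_j\le\min(1,(\ell+\log q)/\lambda_j)$. This changes the expectation by at most $e^{-\ell}$. After an affine rescaling to $[-1,1]$, each density is a single cell function with variation $O(\ell)$. Theorem 1, with $V=O(\ell)$, computes the expectation within $2^{-\ell}$ in $q\,2^{O(\sqrt\ell)}$ operations. ∎
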